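\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,framed}
\usepackage[margin=1in]{geometry}
\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}

\title{Minimizing Total Busy Time with Time Windows: Approximation Ratios Below Two and Hardness for Every Fixed Parallelism $g\ge2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider busy time minimization for flexible jobs. Every job has a release time, a deadline and a length, and it runs without preemption. There are arbitrarily many machines, each of which runs up to $g$ jobs at once and is paid for while it is not idle. Throughout, $g\ge2$ is a fixed constant. If the start times are prescribed, the problem has a polynomial-time approximation scheme, but with time windows the best ratio that we know of is $\min\{g,3\}$. We give a polynomial-time $(2-1/g+\eps)$-approximation. We then reach the ratio $1+\frac{g-1}{4g-3}+\eps$, which for small $\eps$ is below $5/4$ whatever the value of $g$. This takes quasi-polynomial time for arbitrary job lengths. If the ratio of the longest to the shortest length is bounded by a constant, it takes polynomial time and holds in expectation. Finally, we prove that for no $g\ge2$ is there a polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even if the length ratio is bounded.

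\medskip\noindent\textbf{Key words:} Approximation algorithms, Busy time, Time windows, Linear programming, Hardness of approximation
\end{abstract}

\section{Introduction}
In busy time scheduling a machine runs up to $g$ jobs side by side, and its cost is the amount of time in which it runs at least one. Job $j$ has a length $p_j$ and must be executed in one piece inside its \textit{window} $[r_j,d_j]$. If $d_j=r_j+p_j$, it is an \textit{interval job}, and only its machine has to be chosen. In general it is a \textit{flexible job}, and its start time has to be chosen as well.

Chen~\cite{Chen1} studied interval jobs in terms of \textit{savings}, the total length of the jobs minus the cost. That paper gives a $3/2$-approximation for $g=2$, notes that a $1-1/g$ fraction of the optimal savings would yield the ratio $2-1/g$, and conjectures that this ratio is attainable. Its revised version~\cite{Chen2} contains a polynomial-time approximation scheme (PTAS) for interval jobs and fixed $g$. Both algorithms need to know in advance which jobs overlap, so neither applies to flexible jobs. There, to our knowledge, giving every job its own machine has the best known ratio for $g=2$ and for $g=3$.

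We ask how much of this progress survives when the scheduler picks the start times. For fixed $g$, the savings guarantee $1-1/g$ survives up to an arbitrarily small error, and in quasi-polynomial time it can be raised to $1-1/(4g-3)$. The approximation scheme does not survive unless $\mathrm{P}=\mathrm{NP}$. The improved guarantee and the hardness have a common source: a job with a long window may be wanted near both ends of that window. The reduction is built from such conflicts, and our algorithms resolve all other conflicts at negligible cost.

\subsection{Applications}
Batch jobs in a data center usually come with a deadline and not with a start time. The operator saves energy by running them when a server is switched on anyway~\cite{Khandekar15,ChangKM17}. The number $g$ of jobs per server is a property of the hardware and does not grow with the workload, which makes fixed $g$ a natural regime.

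\subsection{Related Work}
\textbf{Interval jobs.} NP-hardness for $g=2$ is due to Winkler and Zhang~\cite{Winkler03}. The algorithms of Alicherry and Bhatia~\cite{AB03} and of Kumar and Rudra~\cite{KR05} have ratio $2$ for all $g$. Instances of high load can be scheduled almost without waste~\cite{KR05,BKKRT04}. The PTAS for fixed $g$ is in~\cite{Chen2}.

\textbf{Flexible jobs.} Khandekar \textit{et al.}~\cite{Khandekar15} gave a $5$-approximation for jobs with capacity demands, which becomes a $4$-approximation in our model. They also proved APX-hardness for the problem with demands, where the number of jobs that share a machine is not bounded by a constant. Chang, Khuller and Mukherjee~\cite{ChangKM17} improved the ratio in our model to $3$. Both algorithms first fix the start times as if $g$ were infinite. Unlike ours, they run in polynomial time when $g$ is part of the input.

\textbf{Techniques.} As in~\cite{Chen2}, we use the fact that for fixed $g$ a small fraction of the total length may be wasted, together with shifting~\cite{HM85} and linear grouping~\cite{FL81}. The linear program of Section~\ref{sec:qp} is rounded from the root downwards, as in~\cite{GKR00,GTW13}. Section~\ref{sec:bounded} adapts ideas from throughput maximization: a configuration LP over blocks~\cite{COR06}, superblocks~\cite{ILM20}, and the rematching of sampled slots with a loss of $1/4$ at the two ends of a window~\cite{AGTW26}. The hardness proof uses monotone expanders~\cite{BY13} and standard components of probabilistically checkable proofs, which are credited in Appendix~\ref{app}.

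\subsection{Our Contributions}
Let $g\ge2$ and $\eps>0$ be fixed, and let $n$ be the number of jobs.
\begin{itemize}
\item We give a deterministic polynomial-time $(2-1/g+\eps)$-approximation for flexible jobs (Theorem~\ref{thm:poly}).
\item We give a deterministic $(1+\frac{g-1}{4g-3}+\eps)$-approximation that runs in time $n^{O(\log^3n)}$ (Theorem~\ref{thm:qp}). The ratio is $6/5+\eps$ for $g=2$, and it can be made smaller than $5/4$ for every $g$.
\item If the length ratio is bounded by a constant, a randomized polynomial-time algorithm has the same ratio in expectation (Theorem~\ref{thm:bounded}).
\item For some $\delta_g>0$, approximation within $1+\delta_g$ is NP-hard, even if the length ratio is bounded by a function of $g$ (Theorem~\ref{thm:hard}).
\end{itemize}
The exponents in our running times depend on $g$, so we make no claim for $g$ given in the input.

\subsection{Organization}
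Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:plans} brings near-optimal schedules into a normal form. The algorithms follow in Sections~\ref{sec:poly} and~\ref{sec:54}, and the reduction in Section~\ref{sec:hard}. Section~\ref{sec:end} lists open questions. Appendix~\ref{app} proves the gap theorem from which the reduction starts.

\section{Notation and Preliminaries}\label{sec:pre}
A \textit{schedule} gives every job $j$ a machine and a start time $s_j\in[r_j,d_j-p_j]$; the job then runs during $[s_j,s_j+p_j)$. All schedules are required to be \textit{valid}: no machine runs more than $g$ jobs at any time. The \textit{busy time} of a machine is the length of the union of the intervals in which its jobs run.

\begin{framed}
\noindent\textbf{The minimum total busy time problem with flexible jobs}\\
\textbf{Input:} $n$ jobs with integers $r_j$, $d_j$ and $1\le p_j\le d_j-r_j$.\\
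\textbf{Output:} A valid schedule.\\
\textbf{Objective:} Minimize its \textit{cost}, the sum of the busy times.
\end{framed}

Let $p(A)$ be the total length of a job set $A$, let $L$ be the total length of all jobs, and let $S^*=L-\OPT$. A machine does at most $g$ units of work per unit of busy time, so
\begin{equation}\label{eq:basic}
L\le g\cdot\OPT\qquad\text{and}\qquad 0\le S^*\le(g-1)\OPT .
\end{equation}
By splitting machines we may assume that each is busy during a single interval. Since interval graphs are perfect, the jobs of a machine can be divided into $g$ \textit{tracks} of pairwise disjoint jobs. To \textit{isolate} a job is to start it at its release time on a machine of its own.

We fix a small $\eps>0$ with $1/\eps$ integral. In the term $O(\eps)L$ the hidden constant depends at most on $g$. By~\eqref{eq:basic}, this term becomes at most $\eps\,\OPT$ after rescaling $\eps$. Constants in running times may depend on $g$ and $\eps$, and we omit factors polynomial in the encoding length.

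The algorithms first isolate all jobs shorter than $\eps p_{\max}/n$, which costs at most $\eps L$. So we assume $p_{\max}/p_{\min}\le n/\eps$. \textit{Class} $c$ consists of the jobs with length in $[q_c,(1+\eps)q_c)$, where $q_c=(1+\eps)^cp_{\min}$. There are $\kappa=O(\log n)$ classes.

We use the boxing theorem of Buchsbaum \textit{et al.} A box of height $g$ is a machine in our terms.

\begin{thm}[\cite{BKKRT04}]\label{thm:box}
For every $g$ and every sufficiently small $\eps>0$ there is an integer $C\ge1$ with the following property. Any set of interval jobs can be scheduled in polynomial time such that at every time $t$ at most $(1+4\eps)N(t)/g+C$ machines are busy, where $N(t)$ is the number of jobs running at $t$.
\end{thm}

\section{The Structure of Near-Optimal Schedules}\label{sec:plans}
\subsection{Local and global jobs}
Let $M=\eps^{-2}$ and sort each class by release time. The release times in positions $M,2M,\ldots$ are the \textit{pins} of the class. A job is \textit{global} if its window contains a pin of its class, and \textit{local} otherwise. Let $G$ be the set of global jobs.

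\begin{lem}\label{lem:pins}
\begin{itemize}
\item[(a)] Every time lies in the windows of at most $M\kappa$ local jobs.
\item[(b)] Every set $U\subseteq G$ can be scheduled in polynomial time at cost at most $p(U)/g+O(\eps)L$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Suppose that the windows of $M$ local jobs of one class contain $t$, and let $j$ be the first of them in the sorted order. Then $M$ consecutive release times of the class lie in $[r_j,t]$. One of them is a pin, so $j$ is global, a contradiction.

(b) If $j$ has class $c$ and its window contains the pin $x$, start it at $\max\{r_j,x-p_j\}\in[x-2q_c,x]$. Divide this range into $2/\eps$ parts of length $\eps q_c$. Jobs with the same class, pin and part are put on machines in groups of $g$, with at most one smaller group. Every group costs at most $(1+2\eps)q_c\le2q_c$, so the full groups cost at most $(1+2\eps)p(U)/g$. A class with $n_c$ jobs has at most $n_c/M$ pins, so its smaller groups cost at most $4\eps n_cq_c$. The sum of these terms is at most $4\eps L$.
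\end{proof}

Thus any global job can be disposed of at the price $p_j/g$. The difficulty is that it might have run for free next to local jobs. The next lemma shows what it is worth to avoid part of this price.

\begin{lem}\label{lem:mix}
Let $0<\theta\le1$. Suppose that we have a schedule of a job set $G$ of cost at most $p(G)/g+O(\eps)L$, and a schedule of all jobs of (expected) cost at most $\OPT+\theta\,p(G)/g+O(\eps)L$. Then we can find a schedule of (expected) cost at most
\[
\OPT+\frac{\theta}{g-1+\theta}\,S^*+O(\eps)L .
\]
\end{lem}
\begin{proof}
Complete the first schedule by isolating all other jobs. It then costs at most $\OPT+S^*-(g-1)p(G)/g+O(\eps)L$. Return the cheaper of the two schedules. When their bounds are averaged with weights proportional to $\theta$ and $g-1$, the terms with $p(G)$ cancel.
\end{proof}

\subsection{Plans}
\begin{lem}\label{lem:times}
In polynomial time one can compute a set $T$, containing all release times, such that some schedule of cost at most $\OPT+2\eps L$ has all its start and completion times in $T$.
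\end{lem}
\begin{proof}
Let $\eta=\eps p_{\min}$. Let $T_0$ consist of the release times and of the multiples of $\eta$ within distance $2L$ of a release time. Let $T$ consist of all sums of an element of $T_0$ and at most $2/\eps$ job lengths. Since $L/\eta\le n^2/\eps^2$, the size of $T$ is polynomial.

In an optimal schedule, move every machine to the left until one of its jobs starts at its release time. Every start time is then within distance $L$ of a release time. Divide each track into groups of $1/\eps$ consecutive jobs, the last of which may be smaller, and isolate a shortest job of every full group. This costs at most $\eps L$ and breaks the tracks into runs of fewer than $2/\eps$ jobs.

Go through each run from left to right. Start job $j$ at the maximum of $r_j$, of $\eta\lfloor s_j/\eta\rfloor$, and of the new completion time of its predecessor in the run, if it has one. By induction the new start time lies in $(s_j-\eta,s_j]$, and the new start and completion times lie in $T$. Different runs of a track were at least $p_{\min}$ apart, so they remain disjoint. The cost grows by at most $\eta$ per job, and hence by at most $\eps L$.
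\end{proof}

Let $C$ be the constant of Theorem~\ref{thm:box} and $\Delta=2^{1+1/\eps}C$.

\begin{defs}
A \emph{plan} consists of disjoint intervals $[a,b)$ with $a,b\in T$, called \emph{zones}, and a division of the jobs into three kinds.
\begin{itemize}
\item[(i)] \emph{Explicit} jobs come with a valid schedule whose start times lie in $T$ and in which at most $\Delta$ jobs run at any time, over all machines.
\item[(ii)] \emph{Bulk} jobs are local. Each has a feasible start time in $T$ with which it runs inside a zone.
\item[(iii)] \emph{Deferred} jobs are global.
\end{itemize}
The \emph{value} of the plan is the cost of the schedule in (i), plus $p_j/g$ for every bulk or deferred job $j$, plus $C$ times the total length of the zones.
\end{defs}

\begin{lem}\label{lem:plan}
\begin{itemize}
\item[(a)] A plan of value $V$ yields in polynomial time a schedule of cost at most $V+O(\eps)L$.
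\item[(b)] Some plan has value at most $\OPT+O(\eps)L$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Apply Theorem~\ref{thm:box} to the bulk jobs of each zone, and Lemma~\ref{lem:pins}(b) to the deferred jobs.

(b) Take the schedule of Lemma~\ref{lem:times}, and let $N(t)$ be its number of running jobs. For $K_i=2^iC$, $1\le i\le1/\eps$, the sum of all $K_i$ with $K_i<N(t)$ is at most $2N(t)$. Integrating over $t$ shows that for some $K=K_i$ the set $Z=\{t:N(t)>K\}$ satisfies $K|Z|\le2\eps L$. Let the zones be the maximal intervals of $Z$. The jobs that run inside a zone become bulk or deferred, and the others stay explicit.

An explicit job that meets a zone $[a,b)$ runs just before $a$ or at $b$, and at these times at most $K$ jobs run. So at most $2K\le\Delta$ explicit jobs run at any time. Their cost is at most the original busy time outside $Z$ plus $2K|Z|$. The total length of the other jobs, divided by $g$, is at most the original busy time inside $Z$. Hence the value exceeds the original cost by at most $(2K+C)|Z|\le6\eps L$.
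\end{proof}

\section{A $(2-1/g+\eps)$-Approximation in Polynomial Time}\label{sec:poly}
We describe a layered graph, the \textit{sweep graph}, with one layer of transitions for every $t\in T$, in increasing order. The \textit{state} after time $t$ records
\begin{itemize}
\item[(S1)] the completion times of the explicit jobs running at $t$, grouped by machine;
\item[(S2)] the zone that contains $t$, if any;
\item[(S3)] which of the local jobs whose windows contain $t$ have been started.
\end{itemize}
A transition at time $t$ forgets the jobs, machines and zone that have ended. If there is no current zone, it may open one that starts at $t$. It then starts some local jobs that have not been started and for which $t$ is a feasible start time. Each of them is either bulk, if it fits into the current zone, or explicit on a current or a new machine, subject to the bounds $g$ and $\Delta$. A local job must be started by its last feasible start time in $T$.

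The transition costs $C$ times the length of a new zone, plus $p_j/g$ for every new bulk job, plus the increase in the latest completion time of every machine. For a new machine the increase is measured from $t$.

\begin{thm}\label{thm:poly}
For fixed $g\ge2$ and $\eps>0$, a schedule of cost at most
\[
\OPT+S^*/g+\eps\,\OPT\ \le\ (2-1/g+\eps)\,\OPT
\]
can be computed in deterministic polynomial time.
\end{thm}
\begin{proof}
The paths through the sweep graph describe exactly the plans in which all global jobs are deferred, and the value of such a plan is the cost of its path plus $p(G)/g$. There are $(n|T|)^{O(\Delta)}$ possibilities for (S1) and (S2). By Lemma~\ref{lem:pins}(a) there are $2^{O(M\kappa)}=n^{O(1)}$ possibilities for (S3) and for the set of jobs that a transition starts. So a shortest path can be found in polynomial time.

Deferring all global jobs in the plan of Lemma~\ref{lem:plan}(b) raises its value by at most $p(G)/g$. By Lemma~\ref{lem:plan}(a), a shortest path therefore yields a schedule of cost at most $\OPT+p(G)/g+O(\eps)L$. Apply Lemmas~\ref{lem:pins}(b) and~\ref{lem:mix} with $\theta=1$, and then~\eqref{eq:basic}.
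\end{proof}

\section{Ratios Below $5/4$}\label{sec:54}
We now obtain $\theta=1/4$ in Lemma~\ref{lem:mix}. A sweep cannot remember which global jobs it has used. We therefore represent a global job by the two ends of its window and let each end act on its own. A loss arises only if both ends use the job.

\subsection{Arbitrary lengths}\label{sec:qp}
List the elements of $T$ in increasing order. For every global job $j$, insert an \textit{anchor} $j^-$ just before its first feasible start time in $T$ and an anchor $j^+$ just after its last one. The order among adjacent anchors is arbitrary. The entries of this list are the \textit{events}. Job $j$ can start at $t\in T$ if and only if $t$ lies between $j^-$ and $j^+$.

Take a balanced binary tree whose leaves are the events, and identify a node with the range of events below it. The height is $O(\log n)$. A node $v$ is a \textit{target} of an anchor of $j$ if $v$ lies strictly between $j^-$ and $j^+$ and the sibling of $v$ contains that anchor. Every event $t$ between $j^-$ and $j^+$ lies in a target of one of them, namely the highest node that contains $t$ and neither anchor.

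A \textit{type} is a pair $(v,\ell)$ of a node and a job length. A \textit{slot} of this type is a dummy job of length $\ell$ that starts at a time in $v$. An anchor of $j$ can be \textit{offered} to $(v,\ell)$ if $v$ is one of its targets and $p_j\le\ell$.

\begin{defs}
An \emph{extended plan} is a plan in which all global jobs are deferred and the explicit jobs may include slots, together with at most one offer for every anchor. Every type must have equally many offers and slots. The value is that of the plan, minus $p_j/g$ for every offer of an anchor of a job $j$. Let $D$ be the set of jobs both of whose anchors are offered.
\end{defs}

Given an extended plan of value $V$, match the offers and slots of each type, and start each offered job in place of its slot. For a job of $D$, use only one of its two slots. This gives a plan of value at most
\begin{equation}\label{eq:dup}
V+p(D)/g .
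\end{equation}

\begin{lem}\label{lem:ext}
Some extended plan has $D=\emptyset$ and value at most $\OPT+O(\eps)L$, and uses at most $2\kappa/\eps$ types for every node.
\end{lem}
\begin{proof}
Start from the plan of Lemma~\ref{lem:plan}(b). For every explicit global job, select an anchor and a target of this anchor that contains the start time of the job. Fix a node $v$ and a class. Let $j_1,\ldots,j_m$ be the jobs of this class for which $v$ was selected, by non-increasing length, and let $h=\lfloor\eps m\rfloor$.

If $h=0$, replace each job by a slot of its own length and offer its selected anchor to that type. Otherwise divide the sequence into at most $2/\eps$ consecutive groups of size $h$, the last of which may be smaller, and remove all $m$ jobs. For $i>h$, let $\ell$ be the largest length in the group of $j_i$. Create a slot of type $(v,\ell)$ with the start time and machine of $j_{i-h}$, and offer the selected anchor of $j_i$ to this type. The slot is no longer than $j_{i-h}$, which belongs to the previous group. So the schedule stays valid and its cost does not grow. Only $j_1,\ldots,j_h$ are not offered, and they make up at most a $2\eps$ fraction of the total length of the $m$ jobs.
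\end{proof}

\begin{thm}\label{thm:qp}
For fixed $g\ge2$ and $\eps>0$, a schedule of cost at most
\[
\OPT+\frac{S^*}{4g-3}+\eps\,\OPT\ \le\ \Bigl(1+\frac{g-1}{4g-3}+\eps\Bigr)\OPT
\]
can be computed deterministically in time $n^{O(\log^3n)}$.
\end{thm}
\begin{proof}
\emph{Step 1: the sweep.} We extend the sweep graph to one layer per event. A transition at a time may also start slots. A transition at an anchor of $j$ may make an offer, at cost $-p_j/g$. The state also lists the nonzero \textit{balances}, where the balance of a type is its number of offers minus its number of slots so far. After the last event we keep only the states without nonzero balances and merge them into one final state.

All offers and slots of a type $(v,\ell)$ occur within the parent of $v$. So in the extended plan of Lemma~\ref{lem:ext}, only $O(\log^2n)$ balances are nonzero at any point, and they lie in $[-n,n]$. We admit only such states, of which there are $n^{O(\log^2n)}$. Every path describes an extended plan whose value is the cost of the path plus $p(G)/g$, and some path describes that of Lemma~\ref{lem:ext}.

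\emph{Step 2: the linear program.} A path can be specified from the root of the tree downwards. At an internal node, a \textit{choice} is the state between its two children. At a leaf, a choice is a transition between the two states that are already determined on its sides. A \textit{history} of a node is a sequence of choices at its proper ancestors.

Introduce a variable $y(v,h,\sigma)\ge0$ for every node $v$, history $h$ and choice $\sigma$. The variables of the root sum to $1$. For every child $v'$ of $v$ we require
\[
\sum_{\sigma'}y\bigl(v',(h,\sigma),\sigma'\bigr)=y(v,h,\sigma).
\]
For a global job $j$, let $v_j$ be the lowest common ancestor of its anchors. Let $y_j^{\pm}(h,\sigma)$ be the sum of the variables of the leaf $j^{\pm}$ whose history begins with $(h,\sigma)$ and whose transition makes an offer. For all histories $h$ and choices $\sigma$ of $v_j$ we require
\begin{equation}\label{eq:once}
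y_j^-(h,\sigma)+y_j^+(h,\sigma)\le y(v_j,h,\sigma).
\end{equation}
We minimize $p(G)/g$ plus the sum of the leaf variables weighted by the costs of their transitions. The program has size $n^{O(\log^3n)}$. The path of Lemma~\ref{lem:ext} gives a feasible $0/1$ solution because it has $D=\emptyset$. So the optimum is at most $\OPT+O(\eps)L$.

\emph{Step 3: rounding.} Go down the tree. At a node $v$ with history $h$, choose $\sigma$ with probability proportional to $y(v,h,\sigma)$, using fresh randomness. By induction, $(v,h,\sigma)$ occurs with probability $y(v,h,\sigma)$. We obtain an extended plan whose expected value is the optimum of the program.

Condition on the history and the choice at $v_j$. The anchors of $j$ lie in different children of $v_j$, so they are now offered independently, say with probabilities $a$ and $b$. By~\eqref{eq:once} we have $a+b\le1$, and hence $ab\le1/4$. Thus the expectation of~\eqref{eq:dup} is at most $\OPT+p(G)/(4g)+O(\eps)L$.

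Given the choices at any set of nodes closed under taking ancestors, the conditional expectation of~\eqref{eq:dup} can be computed from $y$ in the same way. So the method of conditional expectations makes the rounding deterministic. Lemma~\ref{lem:plan}(a) and Lemma~\ref{lem:mix} with $\theta=1/4$ complete the proof.
\end{proof}

\subsection{Bounded length ratio}\label{sec:bounded}
\begin{thm}\label{thm:bounded}
Fix $g\ge2$, $\eps>0$ and $\mu\ge1$. On instances with $p_{\max}/p_{\min}\le\mu$, a randomized polynomial-time algorithm achieves the bound of Theorem~\ref{thm:qp} in expectation.
\end{thm}
\begin{proof}
Scale time so that the lengths lie in $[1,\mu]$; then $L\ge n$. We may assume that $n$ is large compared with all constants below, since otherwise we can enumerate the schedules with start times in $T$.

\emph{Step 1: short machines.} Take the schedule of Lemma~\ref{lem:times} and a randomly shifted grid of periods of length $\mu/\eps$. Split every machine according to the period in which a job starts. The cost grows by at most the total length of the jobs that cross a grid point, whose expectation is at most $\eps L$. So there is a \textit{reference schedule} of cost at most $\OPT+3\eps L$ in which every machine lies in an interval of length $R=\mu/\eps+\mu$. Each of its machines has at most $gR$ jobs.

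\emph{Step 2: blocks.} Sort the $2n$ endpoints of the windows. Given integers $M$, $B$ and $o\in\{1,\ldots,MB\}$, an endpoint is a \textit{cut} if its position is congruent to $o$ modulo $M$, and a \textit{major cut} if this holds modulo $MB$. The cuts divide the line into open intervals called \textit{blocks}, and the major cuts divide it into \textit{superblocks}. A block contains fewer than $M$ endpoints, and a superblock contains at most $B$ blocks.

In this proof a job is global if its window is within distance $R$ of a cut, and local otherwise. Lemma~\ref{lem:pins}(b) holds for the new set $G$ if $M$ is at least a constant $M_1\ge\mu$. Indeed, start each job within distance $R+\mu$ of a cut, and form groups of $g$ jobs that agree in the cut, in $\lfloor s_j/\eps\rfloor$ and in $\lfloor p_j/\eps\rfloor$. The smaller groups cost a constant per cut, and there are at most $2n/M+1$ cuts.

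A job that runs inside a block is \textit{near} if the block contains an endpoint of its window. It is \textit{far} if its window contains the superblock of that block. A \textit{configuration} of a block is a schedule inside the block, with start times in $T$, of at most $Q=MgR$ jobs. It must include all local jobs of the block, and each of its global jobs must be near or far. There are polynomially many configurations.

Our linear program chooses a probability distribution over the configurations of every block. For a global job $j$, the sum $x_j$ of the probabilities of the configurations that contain $j$ must be at most $1$. We minimize the expected total cost of the configurations plus $\sum_{j\in G}(1-x_j)p_j/g$.

\emph{Step 3: the parameters.} In Step~5 we fix $B$ as a function $B(M)$. Let $M_{i+1}=M_iB(M_i)/\eps$. The algorithm tries $M=M_i$ for all $i\le1/\eps$ and all $o$. We show that for one of these choices the program has value at most $\OPT+O(\eps)L$.

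Let $s_j$ be the start time of $j$ in the reference schedule. Call $j$ \textit{good} if one of the intervals $[r_j,s_j]$ and $[s_j,d_j]$ contains no cut, or if both contain a major cut. Let $k$ be the smaller of the numbers of endpoints in these two intervals. If $k\ge MB$, then $j$ is good. If $k\le\eps M$, then $j$ is good for a $1-\eps$ fraction of the values of $o$. The ranges $(\eps M_i,M_iB(M_i))$ are disjoint. Hence, for some $i$ and $o$, the jobs that are not good have total length at most $2\eps L$.

Remove from the reference schedule the global jobs that are not good, and all machines without a local job. The cost of such a machine pays for the terms $p_j/g$ of its jobs. Every remaining machine lies inside the block of its local jobs, and its global jobs are near or far. This gives one configuration per block and proves the claim.

\emph{Step 4: rounding.} Sample the configurations independently. Let $a_j$ and $b_j$ be the probabilities that the global job $j$ is used in the at most two blocks in which it would be near, with $0$ for a missing block. Let $z_{jS}$ be its expected number of far uses in the superblock $S$. Then $a_j+b_j+\sum_Sz_{jS}=x_j\le1$.

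If $j$ has a near use, keep one such use. It has none with probability $(1-a_j)(1-b_j)\ge\sum_Sz_{jS}$. In this case it \textit{applies} to at most one superblock, choosing $S$ with probability $z_{jS}/((1-a_j)(1-b_j))$ by a coin of its own. Thus $j$ applies to $S$ with probability $z_{jS}$. It has a near use or applies somewhere with probability $x_j-a_jb_j\ge x_j-1/4$.

Turn all far uses into empty slots. An applicant of $S$ fits into every slot in $S$ that is at least as long as the applicant. Place the applicants by a maximum matching, and schedule all remaining global jobs as in Step~2.

\emph{Step 5: few applicants are unmatched.} Fix $S$ and order the jobs by non-increasing length. For a prefix $\Pi$ of this order, let $A(\Pi)$ count the applicants in $\Pi$, and let $F(\Pi)$ count the slots left by jobs of $\Pi$. By Hall's theorem, at most $\max_\Pi(A(\Pi)-F(\Pi))$ applicants are unmatched.

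Both counts have mean $\sum_{j\in\Pi}z_{jS}\le BQ$. The variance of $F(\Pi)$ is at most $BQ^2$, since the blocks are independent. The applications of two jobs are independent unless some block contains an endpoint of each. So the variance of $A(\Pi)$ is at most $2M\cdot BQ\le2BQ^2$.

Choose $O(QB^{1/4})$ prefixes, including the empty and the full one, whose consecutive means differ by at most $B^{3/4}+1$. Both counts are monotone in $\Pi$. So the maximum above is at most $B^{3/4}+1$ plus the sum of the absolute deviations of $A$ and $F$ from their means at these prefixes. Its expectation is $O(Q^2B^{3/4})$, which is at most $\eps B$ if $B=B(M)$ is large. There are at most $2n/(MB)+2$ superblocks, so the unmatched applicants have expected total length $O(\eps)L$.

The expected cost is therefore at most $\OPT+p(G)/(4g)+O(\eps)L$, and Lemma~\ref{lem:mix} applies with $\theta=1/4$.
\end{proof}

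\section{Hardness of Approximation}\label{sec:hard}
An instance of the \textit{selection problem} has $N$ left and $N$ right vertices, with indices $1,\ldots,N$ on each side, and strictly increasing partial maps $\psi_1,\ldots,\psi_d$ from $\{1,\ldots,N\}$ to itself. For $u$ in the domain of $\psi_c$, an edge $e$ of \textit{colour} $c$ joins the left vertex $u$ to the right vertex $\psi_c(u)$; we write $u(e)=u$. Every vertex $x$ has a list of \textit{options}. An option is a set $A$ of colours that occur at $x$, and $E_x(A)$ is the set of edges at $x$ with these colours. A set of vertices can be \textit{served} if each of them can pick an option such that the sets $E_x(A)$ are pairwise disjoint. Appendix~\ref{app} proves the following.

\begin{thm}\label{thm:sel}
There are constants $d$ and $\gamma>0$ for which it is NP-hard to distinguish instances in which all $2N$ vertices can be served from instances in which at most $2N(1-\gamma)$ can.
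\end{thm}

Monotone maps are needed because windows and lengths can only express order relations. With them, every job of a given colour other than the intended one is either unavailable or slightly too long.

\begin{thm}\label{thm:hard}
For every $g\ge2$ there are $\delta_g>0$ and $\mu_g$ such that approximating the minimum total busy time of flexible jobs within $1+\delta_g$ is NP-hard. This holds even if $p_{\max}/p_{\min}\le\mu_g$ and all numbers are polynomially bounded.
\end{thm}
\begin{proof}
\emph{The lengths.} Let $Q=2g+1$ and $\beta=d+1$. For a colour $c$ let $\sigma_c=2Q(\beta^{d+1}+\beta^c)$, and let $\sigma(A)=\sum_{c\in A}\sigma_c$. If the values $\sigma_c$ of a multiset of colours sum to $\sigma(A)$, then the multiset is $A$. Indeed, it has at most $|A|<\beta$ elements because $\sum_{c\le d}\beta^c<\beta^{d+1}$, so we can compare digits in base $\beta$. Let $\ell$ be an odd multiple of $Q$ with $\ell>2\sigma(\{1,\ldots,d\})$, and let $\Lambda_i=2dNi$.

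The length of every job will be an integer, its \textit{nominal length}, plus a nonnegative multiple of a small number $\eta$, its \textit{excess}. We choose a polynomially large integer $1/\eta$ such that the excesses of all jobs sum to at most $1/4$. In the end, time is scaled by $1/\eta$. Let $W$ be four times the total nominal length of all jobs.

\emph{The jobs.} For a vertex $x$ with index $i$, let $\ell_x=\ell+\eta\Lambda_i$. Let $o_x=-iW$ if $x$ is a left vertex and $o_x=iW$ otherwise.
\begin{itemize}
\item The \textit{frame} of $x$ consists of interval jobs: $g-1$ \textit{long jobs} $[o_x,o_x+\ell_x+2)$ and two \textit{blockers} $[o_x,o_x+1)$ and $[o_x+\ell_x+1,o_x+\ell_x+2)$. The \textit{gap} between the blockers has length $\ell_x$.
\item An edge of colour $c$ from $u$ to $v$ gives an \textit{edge job} of length $\sigma_c+\eta u$ with window $[-uW,\,vW+W/2]$.
\item An option $A$ of $x$ gives an \textit{option job} $(x,A)$ of length
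\[
\ell-\sigma(A)+\eta\Bigl(\Lambda_i-\sum_{e\in E_x(A)}u(e)\Bigr).
\]
Its window is $[-iW,W/2]$ for a left vertex and $[0,iW+W/2]$ for a right vertex.
\end{itemize}
All lengths lie in $[1,\ell+3]$, and $L=O(N)$. The \textit{waste} of a machine is $g$ times its busy time minus the total length of its jobs. A schedule with total waste $w$ costs $(L+w)/g$.

\emph{Completeness.} Suppose that all vertices can be served. If $x$ picks $A$, then $(x,A)$ and the jobs of $E_x(A)$ fill the gap of $x$ exactly. Together with the frame they form a machine without waste. Start all remaining jobs at time $0$, in groups of $g$ jobs of equal nominal length. The full groups waste at most $g/4$ in total, and there are at most $d+2^d$ smaller groups. So the total waste is $O(1)$.

\emph{Soundness.} Consider a schedule in which every machine is busy during a single interval. This interval has length at most $L$, so no machine contains jobs of two frames. For every vertex $x$ fix one of its long jobs, and let $M_x$ be its machine. We claim that if $M_x$ wastes less than $1/2$, then it runs the jobs of $E_x(A)$ for some option $A$ of $x$.

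Divide $M_x$ into $g$ tracks, and let $b$ be its busy time. Each track has total length in $(b-1/2,b]$, and hence total nominal length in $(b-3/4,b]$. So all tracks have the same nominal length. Modulo $Q$, a blocker contributes $1$ to it, a long job contributes $2$, and every other job contributes $0$. The whole frame contributes $2g<Q$. Hence all tracks receive the same contribution, which is at least $2$ because of the long job, and therefore exactly $2$. It follows that the whole frame is on $M_x$ and that the two blockers share a track.

The jobs of this track in the gap have total length in $(\ell_x-1/2,\ell_x]$. So their nominal lengths sum to $\ell$, and their excesses sum to at most $\eta\Lambda_i$. They include at least one option job, because $\ell/Q$ is odd. They include at most one, because option jobs have nominal length above $\ell/2$. If this job is $(x',A)$, then the others are edge jobs, one of each colour in $A$.

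The window of $(x',A)$ meets the gap, so $x'$ is on the same side as $x$ and has an index $i'\ge i$. If $i'>i$, the excess of this job is at least $\eta(\Lambda_{i+1}-dN)>\eta\Lambda_i$, which is impossible. Hence $x'=x$, and the excesses of the edge jobs sum to at most $\eta\sum_{e\in E_x(A)}u(e)$.

Let $e'$ be the edge of colour $c$ whose job is in the gap, and let $e$ be the edge of colour $c$ at $x$. The window of $e'$ shows that its endpoint on the side of $x$ has index at least $i$. Since $\psi_c$ is strictly increasing, $u(e')\ge u(e)$, with equality only if $e'=e$. The bound on the excesses forces equality for every colour, and the claim follows.

The machines $M_x$ are distinct, so the vertices whose machines waste less than $1/2$ can be served. If at most $2N(1-\gamma)$ vertices can be served, the total waste is therefore at least $\gamma N$. Since $L=O(N)$, for large $N$ the optimal costs in the two cases differ by a constant factor larger than $1$.
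\end{proof}

\section{Concluding Remarks}\label{sec:end}
For every fixed $g\ge2$, flexible jobs admit a polynomial-time ratio below $2$, but no PTAS unless $\mathrm{P}=\mathrm{NP}$. A ratio below $5/4$ is possible in quasi-polynomial time, and in randomized polynomial time if the length ratio is bounded. We did not obtain $5/4$ in polynomial time for arbitrary lengths, and this is the main question left open. The constant $\delta_g$ is very small and tends to $0$ as $g$ grows. We do not know whether there is a lower bound above $1$ that is the same for all $g\ge2$, or whether $6/5$ can be improved for $g=2$.

\appendix
\section{Proof of Theorem~\ref{thm:sel}}\label{app}
The PCP theorem gives no control over the order of the variables, so we go through an algebraic proof of it and keep track of the order. The components are standard: low-degree testing and composition~\cite{ALMSS98}, certificates for vanishing on a grid~\cite{BS08}, a long code~\cite{BGS98} tested in the manner of~\cite{FKRSS04}, and equality constraints on expanders~\cite{PY91}. Notation in this appendix is independent of the previous sections. We use two results without proof.

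\begin{thm}[\cite{FS95}, see {\cite[Theorem~1.2]{HKSS23}}]\label{thm:ldt}
There is a constant $C_0$ such that the following holds for $q>C_0D$ and $\delta<0.01$. Let $f:\F_q^m\to\F_q$, and let every line carry a univariate polynomial of degree at most $D$. Suppose that the polynomial of a random line differs from $f$ at a random point of the line with probability at most $\delta$. Then $f$ differs from some polynomial of degree at most $D$ on at most a $4\delta$ fraction of the points.
\end{thm}

\begin{thm}[\cite{BY13}]\label{thm:by}
There are constants $d_0$ and $c_0>0$ with the following property. For every sufficiently large $N$ one can construct, in time polynomial in $N$, $d_0$ strictly increasing partial maps on $\{1,\ldots,N\}$ under which every set $A$ with $|A|\le N/2$ has at least $(1+c_0)|A|$ images in total.
\end{thm}

\subsection{Systems}
Let $X$ be a product of $r$ cyclic groups $\mathbb{Z}_{N_i}=\{0,\ldots,N_i-1\}$, ordered lexicographically. Any finite set can serve as a factor after its elements are numbered. A \textit{shear} adds to every coordinate an amount that depends only on the preceding coordinates of the argument. A shear is a permutation. It is also a union of $2^r$ strictly increasing partial maps, one for each set of coordinates that wrap around. A list of shears \textit{mixes} a partition of $X$ if a random member of the list maps every given $x$ to a uniformly random element of its part.

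A \textit{system} consists of such a set $X$, of $k$ partitions of $X$ with lists that mix them, and of a Boolean circuit $C_x$ with $k$ inputs of $b$ bits for every $x\in X$. A \textit{labelling} gives $b$ bits to every part of every partition. It satisfies $x$ if $C_x$ accepts the labels of the $k$ parts that contain $x$. The system is \textit{satisfiable} if some labelling satisfies every $x$. It has \textit{gap} $\alpha$ if every labelling fails on at least an $\alpha$ fraction of $X$. Its \textit{complexity} is the largest circuit size, inputs included.

\begin{lem}\label{lem:shrink}
There is a constant $\delta>0$ such that the following holds for fixed $r$ and $k$. A system of complexity at most $\sigma$ can be transformed, in time polynomial in its size and $\sigma$, into a system with $r+5$ factors, $k+5$ partitions and complexity $(\log\sigma)^{O(1)}$. Satisfiability is preserved, and gap $\alpha$ becomes gap $\delta\alpha$.
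\end{lem}
\begin{proof}
\emph{Certificates.} We may assume that $\sigma$ is large. Express $C_x$ as a 3-CNF formula with a variable for every input bit and every gate. Let $h=\lceil\log\sigma\rceil$ and $H=\{0,\ldots,h-1\}$. Name the variables by elements of $H^{m_0}$, where $m_0=O(\log\sigma/\log\log\sigma)$, such that the input bits have the same names for all $x$. Let $m=3m_0$ and $D=(k+4)mh$. Let $\F=\F_q$ for a prime $q=\Theta(D)$, with a sufficiently large constant depending on $k$ and $\delta$. Then $q^m=\sigma^{O(1)}$.

Write points of $\F^m$ as $w=(w^1,w^2,w^3)$. A Boolean vector $v=(v_1,v_2,v_3,e_1,\ldots,e_k)$ is \textit{admissible} at $w\in H^m$ if
\begin{itemize}
\item $v_i=v_j$ whenever $w^i=w^j$;
\item the assignment $w^j\mapsto v_j$ satisfies all clauses whose variables are among $w^1,w^2,w^3$;
\item $e_i=v_1$ whenever $w^1$ names a bit of the $i$-th input.
\end{itemize}
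Let $\Phi_x(w,v)$ be the polynomial, of degree below $h$ in each coordinate of $w$ and multilinear in $v$, that is $0$ on the admissible pairs and $1$ on the rest of $H^m\times\{0,1\}^{k+3}$. Let $Z(y)=\prod_{a\in H}(y-a)$.

A \textit{certificate} for $x$ consists of $R=k+3+(k+4)m$ polynomials of degree at most $D$ on $\F^m$. The first ones form a tuple $V=(A_1,A_2,A_3,E_1,\ldots,E_k)$. The others are coefficients $Q_t$ in $k+4$ identities, which express each of $\Phi_x(w,V(w))$ and $V_i(w)^2-V_i(w)$ in the form $\sum_{t=1}^mZ(w_t)Q_t(w)$. These identities have degree at most $(k+4)D$.

Suppose that $C_x$ accepts $(a_1,\ldots,a_k)$. Let $A_j$ be the low-degree extension of the satisfying assignment, evaluated at $w^j$. Let $E_i$ be the extension of the function that has the bits of $a_i$ at their names and is $0$ elsewhere, evaluated at $w^1$. The $k+4$ polynomials then vanish on $H^m$ and have degree at most $D$. Division by the $Z(w_t)$ completes a certificate, in which $E_i$ depends only on $a_i$.

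Conversely, take a certificate in which each $A_j$ depends only on $w^j$. Then $V(w)$ is admissible at every $w\in H^m$. The points $(z,z,z)$ show that $A_1,A_2,A_3$ define the same assignment. It satisfies the formula, so $C_x$ accepts the inputs whose bits are the values $E_i(z,z,z)$.

\emph{The new system.} Identify $\F^{m_0}$ with the field $\mathbb{E}$ of order $q^{m_0}$. The group $\Gamma=(\mathbb{E}^*)^3\subseteq\F^m$ is a product of three cyclic groups, and it acts $\F$-linearly on $\F^m=\mathbb{E}^3$. Let $S=(\F^m\times\F^m)\times\F$, regarded as two cyclic factors. For $s=((y,z),\tau)$ let $a(s)=y+\tau z$ if this point lies in $\Gamma$. Otherwise call $s$ \textit{exceptional} and let $a(s)=(1,1,1)$. At most a $3/q$ fraction of $S$ is exceptional. The \textit{point} of $(s,\zeta)\in S\times\Gamma$ is $w=\zeta a(s)$.

We use five partitions of $S\times\Gamma$. The partition by $w$ is mixed by the shears
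\[
(s,\zeta)\mapsto\bigl(s+u,\ \zeta\,a(s)/a(s+u)\bigr),\qquad u\in S .
\]
For $j=1,2,3$, the partition by $w^j$ is mixed by the same maps, combined with all multiplications of the other two components of $\zeta$. The partition by $(y,z,\zeta)$ is mixed by the translations of $\tau$.

Let $X'=X\times S\times\Gamma$. Its partitions are the products of the $k$ old partitions with the partition by $w$, and the products of the partition of $X$ into singletons with the five partitions above. Products of the lists mix them. We read the labels of the parts that contain $(x,s,\zeta)$ as
\begin{itemize}
\item values $e_i(P_i,w)\in\F$, where $P_i$ is the part of $x$ in the $i$-th old partition;
\item a vector $f_x(w)\in\F^R$ and values $\alpha_{x,j}(w^j)\in\F$;
\item a \textit{line label}, consisting of $R$ univariate polynomials of degree at most $D$.
\end{itemize}
The circuit of $(x,s,\zeta)$ checks that
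\begin{itemize}
\item[(1)] the line label has the value $f_x(w)$ at $\tau$, unless $s$ is exceptional;
\item[(2)] $f_x(w)$ satisfies the $k+4$ identities at $w$;
\item[(3)] the entries $A_j$ and $E_i$ of $f_x(w)$ equal $\alpha_{x,j}(w^j)$ and $e_i(P_i,w)$.
\end{itemize}
With $\tau$, $w$ and $\Phi_x(w,\cdot)$ built in, it has size $(\log\sigma)^{O(1)}$. If the old system is satisfiable, the certificates and their restrictions to the lines $t\mapsto\zeta(y+tz)$ satisfy all checks.

\emph{The gap.} Take a new labelling, and extend the tables from $\Gamma$ to $\F^m$ by zero. For a part $P$ of the $i$-th old partition, take a polynomial of degree at most $D$ that is closest to $e_i(P,\cdot)$. Read the label of $P$ from its values at the points $(z,z,z)$, treating nonzero values as $1$. It suffices to show that this labelling satisfies every $x$ for which at most a $\delta$ fraction of the elements $(x,s,\zeta)$ fail.

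Fix $\zeta$ such that (1) fails for at most a $\delta$ fraction of the $s$. The map $(y,z)\mapsto(\zeta y,\zeta z)$ is a bijection. Discard $z=0$ and keep the best parametrization of every line. Then Theorem~\ref{thm:ldt} shows that for every $\lambda\in\F^R$ the function $\lambda\cdot f_x$ is $O(\delta)$-close to a polynomial $P_\lambda$ of degree at most $D$. Distinct such polynomials agree on at most a $D/q$ fraction of the points. So for small $\delta$ the map $\lambda\mapsto P_\lambda$ is additive, and $P_\lambda=\lambda\cdot\mathbf{P}$ for a tuple $\mathbf{P}$ of polynomials. Averaging over $\lambda$ shows that $f_x$ is $O(\delta)$-close to $\mathbf{P}$.

The point $w$ is uniform on $\Gamma$. By (2), $\mathbf{P}$ satisfies the identities on a $1-O(\delta)$ fraction of $\F^m$, hence identically, so it is a certificate. By (3), its entry $A_j$ has equal values on a $1-O(\delta)$ fraction of the pairs of points with the same $w^j$. This is again a polynomial identity, so $A_j$ depends only on $w^j$. Also by (3), $E_i$ is the polynomial from which the label of $P_i$ was read. Hence $C_x$ accepts.
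\end{proof}

A circuit of size $n$ is a system with $|X|=1$ and $k=1$, and it has gap $1$ if it is unsatisfiable. Apply Lemma~\ref{lem:shrink} three times. We obtain a system of polynomial size with constant $r$ and $k$, which is satisfiable or has a constant gap $\alpha$, according to the circuit. Its complexity is $(\log\log\log n)^{O(1)}$. So the set $\Sigma=(\{0,1\}^b)^k$ of input tuples has size $(\log n)^{o(1)}$.

\subsection{A test that reads seven bits}
Assign the first $|\Sigma|$ odd primes $p_a$ to the elements $a\in\Sigma$. The group $\Omega=\prod_a\mathbb{Z}_{p_a}$ is \textit{cyclic} and has order $n^{o(1)}$. For $s\in\Omega$ and $S\subseteq\Sigma$, let $s|_S$ agree with $s$ on $S$ and be $0$ elsewhere. Let $e=((p_a-1)/2)_a$, and let $J_x\subseteq\Sigma$ be the set of tuples that $C_x$ rejects.

Let $Y=X\times\Omega$. For $f:Y\to\{\pm1\}$ write $f_x=f(x,\cdot)$. The test picks $(x,w)\in Y$ and a \textit{seed} $u$ uniformly at random. The seed consists of $s,s',s''\in\Omega$, an index $i\le k$, a set $B\subseteq\{0,1\}^b$ and one shear from each list. The set $U$ of seeds has polynomial size. Let $\pi$ be the shear from the $i$-th list and $S=\{a\in\Sigma:a_i\in B\}$. The test rejects if one of the following holds:
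\begin{itemize}
\item[(R1)] $f_x(w)=f_x(w+e)=f_x(w+2e)$;
\item[(R2)] $f_x(w)\ne f_x(w+s|_{J_x})$;
\item[(R3)] $f_x(w)\ne f_x(w+s|_S)$ and $f_{\pi x}(w+s'')\ne f_{\pi x}(w+s''+s'|_{\Sigma\setminus S})$.
\end{itemize}
It applies a fixed predicate to the values of $f$ at seven positions. These are the images of $(x,w)$ under shears $\pi_{u,1},\ldots,\pi_{u,7}$ of $Y$.

\begin{lem}\label{lem:bits}
If the system is satisfiable, some $f$ is never rejected. If it has gap $\alpha$, every $f$ is rejected with probability $\Omega(\alpha/k^2)$.
\end{lem}
\begin{proof}
Given a satisfying labelling, let $a=a(x)$ be the tuple of labels at $x$, and let $f_x(w)=1$ exactly if $w_a\le(p_a-1)/2$. Then (R1) fails: $f_x(w)\ne f_x(w+e)$ if $w_a\ne0$, and $f_x(w)\ne f_x(w+2e)$ if $w_a=0$. Condition (R2) fails because $a(x)\notin J_x$, and (R3) fails because $a(x)_i=a(\pi x)_i$.

Now let $f$ be rejected with probability $\theta$. Call $x$ \textit{good} if (R1) has probability at most $1/2$ given $x$. All but a $2\theta$ fraction of $X$ is good. For good $x$, the function $f_x$ takes each value with frequency at least $1/6$. So its Fourier coefficients satisfy $\sum_{\chi\ne1}|\hat f_x(\chi)|^2\ge1/2$. Independently for every good $x$, pick a character $\chi\ne1$ with probability proportional to $|\hat f_x(\chi)|^2$, and let $a(x)$ be the first coordinate on which $\chi$ is nontrivial. For the other $x$, let $a(x)$ be arbitrary. For good $x$ and every $S\subseteq\Sigma$,
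\[
\Pr_{w,s}\bigl[f_x(w)\ne f_x(w+s|_S)\bigr]=\frac12\sum_{\chi\text{ nontrivial on }S}|\hat f_x(\chi)|^2\ \ge\ \frac14\Pr[a(x)\in S].
\]
By (R2), we have $a(x)\in J_x$ with probability at most $6\theta$ for a random $x$.

Given $x$, $i$, $\pi$ and $B$, the two events in (R3) are independent. Of two given distinct strings, $B$ contains the first and not the second with probability $1/4$. So if $x$ and $\pi x$ are good, (R3) has probability at least $\Pr[a(x)_i\ne a(\pi x)_i]/64$. Hence, for every $i$ and for random $x$ and $\pi$, we have $a(x)_i\ne a(\pi x)_i$ with probability at most $(64k+4)\theta$.

Label every part of the $i$-th partition with $a(x')_i$ for a random element $x'$ of the part. Since the lists mix the partitions, this labelling fails on an expected fraction of at most $6\theta+k(64k+4)\theta$ of $X$. This fraction is at least $\alpha$.
\end{proof}

\subsection{From the test to the selection problem}
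Order $U\times Y$ lexicographically and let $N=|U||Y|$. A \textit{label} is a vector $(b_0,\ldots,b_7)\in\{\pm1\}^8$ such that the predicate of the test accepts $b_1,\ldots,b_7$. We put constraints on the labels of an element and its image under the following maps:
\begin{itemize}
\item the identity, with the constraint that the labels are equal;
\item $(u,y)\mapsto(\psi(u),y)$ for the maps $\psi$ of Theorem~\ref{thm:by} on $U$, with the constraint that the entries $b_0$ are equal;
\item $(u,y)\mapsto(u,\pi_{u,t}(y))$ for $t=1,\ldots,7$, with the constraint that $b_t$ of the element equals $b_0$ of the image.
\end{itemize}
The maps of the third kind are shears of a product of constantly many cyclic groups. After splitting them, we have a constant number of strictly increasing partial maps $\phi$.

A function $f$ that is never rejected gives labels that satisfy all constraints, with $b_0=f(y)$ and $b_t=f(\pi_{u,t}(y))$. Conversely, suppose that some labels violate at most $\theta N$ constraints. Let $f(y)$ be the majority value of $b_0$ on $U\times\{y\}$. By expansion, at most $\theta N/c_0$ elements $(u,y)$ have $b_0\ne f(y)$. Shears are permutations, so $f$ is rejected with probability at most $\theta+7\theta/c_0$. By Lemma~\ref{lem:bits}, $\theta$ is at least a positive constant if the circuit is unsatisfiable.

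Finally, take a left and a right copy of $U\times Y$. There is a colour $(\phi,a,a')$, with map $\phi$, for every pair of labels $(a,a')$ that violates the constraint of $\phi$. For every label $a$, a left vertex has the option that consists of all its colours $(\phi,a,\cdot)$. A right vertex has the option that consists of all its colours $(\phi,\cdot,a)$. Two options share an edge exactly if their labels violate a constraint. So all vertices can be served if the circuit is satisfiable.

Suppose that all but $2\gamma N$ vertices can be served. Give every element the label of its left copy, or any label if that copy is not served. If both copies of an element are served, their labels agree because of the identity map. So every constraint holds between elements all of whose copies are served, and only $O(\gamma N)$ constraints are violated. For a small constant $\gamma$ the circuit is therefore satisfiable. This proves Theorem~\ref{thm:sel}. \qed

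\begin{thebibliography}{99}\small
\bibitem{AB03} M.~Alicherry and R.~Bhatia, ``Line system design and a generalized coloring problem,'' in \emph{ESA}, 2003.
\bibitem{AGTW26} A.~Armbruster, F.~Grandoni, A.~Tinguely, and A.~Wiese, ``Improved approximation algorithms for non-preemptive throughput maximization,'' 2026.
\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{Journal of the ACM}, vol.~45, 1998.
\bibitem{BGS98} M.~Bellare, O.~Goldreich, and M.~Sudan, ``Free bits, PCPs, and nonapproximability: Towards tight results,'' \emph{SIAM Journal on Computing}, vol.~27, 1998.
\bibitem{BS08} E.~Ben-Sasson and M.~Sudan, ``Short PCPs with polylog query complexity,'' \emph{SIAM Journal on Computing}, vol.~38, 2008.
\bibitem{BY13} J.~Bourgain and A.~Yehudayoff, ``Expansion in $\mathrm{SL}_2(\mathbb{R})$ and monotone expanders,'' \emph{Geometric and Functional Analysis}, vol.~23, 2013.
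\bibitem{BKKRT04} A.~L. Buchsbaum, H.~Karloff, C.~Kenyon, N.~Reingold, and M.~Thorup, ``OPT versus LOAD in dynamic storage allocation,'' \emph{SIAM Journal on Computing}, vol.~33, 2004.
\bibitem{ChangKM17} J.~Chang, S.~Khuller, and K.~Mukherjee, ``LP rounding and combinatorial algorithms for minimizing active and busy time,'' \emph{Journal of Scheduling}, vol.~20, 2017.
\bibitem{Chen1} C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A $3/2$-approximation for parallelism two and a forest characterization for general parallelism,'' arXiv preprint, November 2026.
\bibitem{Chen2} C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A PTAS for fixed parallelism and a fast $3/2$-approximation for parallelism two,'' arXiv:2611.32048, version of December 2026.
\bibitem{COR06} J.~Chuzhoy, R.~Ostrovsky, and Y.~Rabani, ``Approximation algorithms for the job interval selection problem and related scheduling problems,'' \emph{Mathematics of Operations Research}, vol.~31, 2006.
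\bibitem{FL81} W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can be solved within $1+\eps$ in linear time,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{FKRSS04} E.~Fischer, G.~Kindler, D.~Ron, S.~Safra, and A.~Samorodnitsky, ``Testing juntas,'' \emph{Journal of Computer and System Sciences}, vol.~68, 2004.
\bibitem{FS95} K.~Friedl and M.~Sudan, ``Some improvements to total degree tests,'' in \emph{ISTCS}, 1995.
\bibitem{GKR00} N.~Garg, G.~Konjevod, and R.~Ravi, ``A polylogarithmic approximation algorithm for the group Steiner tree problem,'' \emph{Journal of Algorithms}, vol.~37, 2000.
\bibitem{GTW13} A.~Gupta, K.~Talwar, and D.~Witmer, ``Sparsest cut on bounded treewidth graphs: Algorithms and hardness results,'' in \emph{STOC}, 2013.
\bibitem{HKSS23} P.~Harsha, M.~Kumar, R.~Saptharishi, and M.~Sudan, ``An improved line-point low-degree test,'' arXiv:2311.12752, 2023.
\bibitem{HM85} D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{Journal of the ACM}, vol.~32, 1985.
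\bibitem{ILM20} S.~Im, S.~Li, and B.~Moseley, ``Breaking $1-1/e$ barrier for nonpreemptive throughput maximization,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~34, 2020.
\bibitem{Khandekar15} R.~Khandekar, B.~Schieber, H.~Shachnai, and T.~Tamir, ``Real-time scheduling to minimize machine busy times,'' \emph{Journal of Scheduling}, vol.~18, 2015.
\bibitem{KR05} V.~Kumar and A.~Rudra, ``Approximation algorithms for wavelength assignment,'' in \emph{FSTTCS}, 2005.
\bibitem{PY91} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{Journal of Computer and System Sciences}, vol.~43, 1991.
\bibitem{Winkler03} P.~Winkler and L.~Zhang, ``Wavelength assignment and generalized interval graph coloring,'' in \emph{SODA}, 2003.
\end{thebibliography}

\end{document}
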